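\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\title{Sharp worst-case bound on the number of output derivatives in integral input-output equations of polynomial state-space models}
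\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameter variety of a state-space model is the set of all parameters that reproduce given data. For polynomial models with $N$ states and one output, Komatsu and Yaguchi extract it from an input-output equation, which requires up to $N$ derivatives of the measured output. In this study, we ask how far this number can be lowered by integrating or filtering the data, when the derivatives of the input are freely available. We show that one derivative can always be removed. Every such model satisfies a polynomial equation that involves at most $N-1$ output derivatives, finitely many parameter-free integrals and one integration constant. Outside a hypersurface, this equation is equivalent to the input-output equation.

For every $N\ge2$, we then give models from which a second derivative cannot be removed. Consider the $N$-species Lotka--Volterra model with one species observed and another stocked by an input. No finite-dimensional analytic filter that is independent of the parameters and reads at most $N-2$ output derivatives yields a non-trivial analytic relation valid for all inputs, except on a null set of parameters and initial states. For an input-free model built on the Rayleigh oscillator, nested integrals of elementary functions fail in the same way along every trajectory on which the oscillator is not at rest, even if the integrands depend on the parameters.

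\medskip\noindent
\textit{Keywords:} parameter variety, state-space model, input-output equation, integral elimination, finite-dimensional filter, lower bound.
\end{abstract}

\section{Introduction}

In this study, we examine how often time-series data must be differentiated before they give exact equations for the parameters of a state-space model. We present a construction that always saves one derivative, together with examples in which no further derivative can be saved by two broad classes of methods.

Komatsu and Yaguchi \cite{KY} proposed to describe all the feasible parameters of a possibly unidentifiable model at once, as a \emph{parameter variety}. They eliminate the states as in \cite{Forsman,LG}, and substitute the data in the resulting input-output equation. For a model with $N$ states, this takes up to $N$ derivatives of the output. Such derivatives are rarely measured, and their estimation is one of the issues left for further work in \cite{KY}. The following example shows the difficulty.

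Consider a body that is subject to a thrust $u$ and to quadratic drag, and whose position is observed:
\begin{equation}\label{eq:drag}
\dot x_1=a_1x_2,\qquad \dot x_2=a_2x_2^2+a_3u,\qquad y=x_1 .
\end{equation}
Its input-output equation is $\ddot y=v_1\dot y^2+v_2u$, where $v_1=a_2/a_1$ and $v_2=a_1a_3$. The model is unidentifiable, and a typical parameter variety is a curve on which $v_1$ and $v_2$ are constant. One integration gives
\[
\dot y=c+v_1\int\dot y^2\,\dd t+v_2\int u\,\dd t .
\]
The two integrals are computed from the data once and serve for all parameters, but $\dot y$ is still needed. It can be avoided through the identity
\begin{equation}\label{eq:exp}
e^{-v_1y}=c_0+c_1t-v_1v_2\iint u\,e^{-v_1y}\,\dd t\,\dd t ,
\end{equation}
but then each candidate value of $v_1$ calls for a new integral. One may hope that some other finite collection of integrals, or a nonlinear observer, combines the two advantages. We prove that no analytic one does.

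Apart from estimating the derivatives numerically, as in \cite{BDO}, there are two main approaches to the problem.
\begin{itemize}
\item \emph{Integrate the equations.} For linear models this removes all the derivatives \cite{FS}. For nonlinear models, Boulier et al.\ \cite{Boulier} convert differential equations into integral ones, and Lemaire and Roussel \cite{LR} give a prototype for integral elimination. These procedures succeed on many examples, but come with no guarantee on the order that remains.
\item \emph{Pass the data through an auxiliary dynamical system.} Parameter estimation-based observers \cite{O15,O21} obtain exact regression equations in this way, provided that the model can be brought into a suitable form. Existence results based on time-varying transformations are given in \cite{YFO}. Obstructions are known for particular normal forms \cite{FTNL,Jouan}, but they do not exclude filters of other shapes.
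\end{itemize}
We know of no earlier result that lowers the order for every polynomial model, and of no lower bound that covers all nested integrals or all analytic filters. We obtain the following results for single-output polynomial models with $N$ states, allowing any number of derivatives of the input.
\begin{enumerate}
\item \emph{$N-1$ derivatives suffice} (Theorem \ref{thm:upper}). An input-output equation of order $L\ge1$ is equivalent, outside a hypersurface, to a polynomial equation of order $L-1$ containing parameter-free integrals and one constant. This holds even if the equation is nonlinear in its highest derivative.
\item \emph{$N-2$ derivatives do not suffice for any parameter-free analytic filter} (Theorem \ref{thm:filter}). This is proved for relations valid for all inputs, at almost every parameter and initial state. For every $N\ge2$, it applies to an $N$-state version of \eqref{eq:drag}, to the Lotka--Volterra model with stocking, and to the general polynomial model of degree $d\ge2$ with an input.
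\item \emph{$N-2$ derivatives do not suffice for nested integrals of elementary functions, even parameter-dependent ones} (Theorem \ref{thm:elem}). For every $N\ge2$, this is proved for a Rayleigh oscillator followed by $N-2$ integrators. There is no input, and the statement holds for each trajectory on which the oscillator is not at rest.
\end{enumerate}
Thus, in the worst case and within either class of methods, the order $N$ of \cite{KY} can be improved to $N-1$ and no further.

\begin{remark}
Several ingredients have well-known precedents. The dimension count behind the first result is of the kind used for D-finite functions \cite{Lipshitz}. In stochastic filtering, infinite-dimensional Lie algebras have been used to exclude finite-dimensional filters \cite{HMS}. Here the filter is driven by the output of the model itself, and we remove this coupling by a degeneration in one parameter. The third result uses induction over a tower of fields, as in the theory of Liouvillian first integrals \cite{Singer}, although our fields are not closed under differentiation. Its base case is a theorem of Odani \cite{Odani}.
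\end{remark}

Section \ref{sec:def} defines filters and relations. Section \ref{sec:method} describes the construction that removes one derivative. Section \ref{sec:app} introduces the models for the lower bounds and explains what the bounds mean for them. The theorems are stated and proved in Section \ref{sec:theory}.

\section{Definitions}\label{sec:def}

As in \cite{KY}, the models are of the form
\begin{equation}\label{eq:model}
\dot x=f(x,u;a),\qquad y=g(x,u;a),\qquad x(T_0)=x^0,
\end{equation}
with $x\in\R^N$, $y\in\R$ and $a\in\R^n$. The functions $f,g$ are polynomial in $x,u$, with coefficients in $\R(a)$. The input may be absent. We write it as a scalar; Section \ref{sec:method} and Theorem \ref{thm:upper} hold without change for several inputs. We put $\theta=(a,x^0)$.

The indeterminates $u_j$ and $y_i$ stand for $u^{(j)}$ and $y^{(i)}$. Let $g_i(x,u_0,u_1,\dots;a)$ be the $i$-th derivative of $g$ along \eqref{eq:model}. Let $L\le N$ be the least index for which $g_0,\dots,g_L$ are algebraically dependent over $\R(a,u_0,u_1,\dots)$. The irreducible polynomial relation among them,
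\begin{equation}\label{eq:io}
h(y_0,\dots,y_L,u_0,u_1,\dots;a)=0,
\end{equation}
is the \emph{input-output equation}. We assume $L\ge1$, because otherwise there is no derivative to remove.

\begin{definition}\label{def:filter}
Let $k,r\ge0$ and $m\ge N$. Let $\Omega$ be an open subset of the real space with coordinates
\[
\omega=(t,u_0,\dots,u_m,y_0,\dots,y_k,z_1,\dots,z_r).
\]
A \emph{filter of order $k$} consists of an analytic map $\Phi:\Omega\to\R^r$ and a point $z^0\in\R^r$. The \emph{record} of signals $u,y$ is the curve
\[
\omega(t)=\bigl(t,u(t),\dots,u^{(m)}(t),y(t),\dots,y^{(k)}(t),z(t)\bigr),\qquad \dot z=\Phi(\omega),\quad z(T_0)=z^0 .
\]
\end{definition}

The dimension $r$ and the number $m$ are arbitrary. The condition $m\ge N$ is harmless, since $\Phi$ need not depend on all its arguments. Iterated integrals, integrals against analytic weights, linear filters and analytic nonlinear observers are all filters in this sense.

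We fix the initial values $u^0=(u(T_0),\dots,u^{(m)}(T_0))$. An input is \emph{admissible} if it has these initial values, is of class $C^m$, and has a piecewise constant derivative of order $m+1$. The initial record $\omega^0=\omega(T_0)$ of the model is then determined by $\theta$.

\begin{definition}\label{def:rel}
A \emph{relation} for $\theta$ is an analytic function $H$ on a neighbourhood of $\omega^0$ that vanishes along the record of the model for every admissible input, as long as the record exists and stays in that neighbourhood. The relation is \emph{trivial} if it still does so when the model output is replaced by an arbitrary $C^{k+1}$ function $y$ with the same initial record.
\end{definition}

The function $H$ may depend on $\theta$ in any manner, so unknown parameters and integration constants are allowed in it. Trivial relations are identities of calculus, such as $2\int(y\int y)=(\int y)^2$, and they cannot reject any data. By approximation in the $C^m$ norm, the use of smooth inputs would give the same relations.

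\begin{definition}\label{def:elem}
A complex-valued analytic germ at $\omega^0$ is \emph{elementary} if it is obtained from the coordinates and constants by finitely many of the following operations: sums, products, exponentials, logarithms of germs that do not vanish at $\omega^0$, and solving a polynomial equation for a root that is simple at $\omega^0$. A filter is \emph{elementary} if each $\Phi_i$ is obtained in this way without using $z_i,\dots,z_r$.
\end{definition}

Division by a germ that does not vanish at $\omega^0$ is a case of the last operation. Elementary filters compute nested integrals of any depth, such as those in \eqref{eq:exp}. They also express linear time-invariant filters, by variation of constants.

\section{Proposed method}\label{sec:method}

In this section, we turn \eqref{eq:io} into an equation of order $L-1$. Let $\delta$ be the degree of $h$ in $y_L$. If $\delta=1$, integration by parts does this. If $\delta\ge2$, the same operation fails for $h$ and for its polynomial multiples of order $L$, because the derivative of an expression of order $L-1$ is linear in $y_L$.

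We therefore regard $y_L$ as a $\delta$-valued algebraic function of the lower derivatives. We look for another algebraic function $\alpha$ whose time derivative $\beta$ is single-valued. Then $\alpha=c+\int\beta\,\dd t$, and the minimal polynomial of $\alpha$ is the desired equation.

\subsection{Computation of the integral equation}

Let $\cA=\R[a,t,y_0,\dots,y_{L-1},u_0,u_1,\dots]$, let $K$ be its field of fractions, and let $E=K[y_L]/(h)$. The commuting derivations
\[
\partial_*=\frac{\partial}{\partial t}+\sum_{j\ge0}u_{j+1}\frac{\partial}{\partial u_j},\qquad
\partial_i=\frac{\partial}{\partial y_i}\quad(0\le i\le L-1)
\]
of $K$ extend uniquely to commuting derivations of the field $E$. The time derivative on $E$ is $D=\partial_*+\sum_{i=0}^{L-1}y_{i+1}\partial_i$. We write $K[\partial]$ and $E[\partial]$ for the rings of differential operators in $\partial_*,\partial_0,\dots,\partial_{L-1}$, with coefficients placed on the left.

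\begin{algorithm}\label{alg}
Derivation of an integral equation of order $L-1$ from $h$.
\begin{description}
\item[Step 1.] Compute the operators $C_{ji}\in K[\partial]$ of order at most one that satisfy
\[
D(\psi y_L^i)=\sum_{j=0}^{\delta-1}C_{ji}(\psi)\,y_L^j\qquad(\psi\in K,\ 0\le i<\delta).
\]
\item[Step 2.] By linear algebra, find $Q_0,\dots,Q_{\delta-1}\in K[\partial]$, not all zero, such that $\sum_iC_{ji}Q_i=0$ for $1\le j<\delta$. Put $Q_*=\sum_iC_{0i}Q_i$.
\item[Step 3.] Let $q\in\cA$ be a common denominator of the coefficients of $Q_0,\dots,Q_{\delta-1},Q_*$, and let $s$ exceed their orders. Find a monomial $\mu$ in $t,y_0,\dots,y_{L-1}$ for which $\alpha=\sum_iQ_i(q^s\mu)\,y_L^i$ satisfies $\partial_{L-1}\alpha\ne0$.
\item[Return] $\beta=Q_*(q^s\mu)\in\cA$, and the minimal polynomial $G\in\cA[Z]$ of $\alpha$ over $K$ with its denominators cleared.
\end{description}
\end{algorithm}

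The resulting equation is
\begin{equation}\label{eq:int}
G\Bigl(c+\int_{T_0}^t\beta\,\dd t\Bigr)=0 ,
\end{equation}
where $\beta$ and the coefficients of $G$ are evaluated along the signals.

\begin{example}
For $\dot x=ax+u$ and $y=x^2$, equation \eqref{eq:io} is $(\dot y-2ay)^2=4u^2y$, so $\delta=2$. The function
\[
\alpha=\tfrac12u\dot y-(\dot u+\tfrac32au)y=u^2x-(\dot u+\tfrac12au)y
\]
has the derivative $\beta=u^3-(\ddot u+\frac52a\dot u+a^2u)y$. This gives
\[
\Bigl(c+\int(u^3-\ddot uy)\,\dd t-\tfrac52a\int\dot uy\,\dd t-a^2\int uy\,\dd t+(\dot u+\tfrac12au)y\Bigr)^2=u^4y,
\]
in which $y$ is not differentiated.
\end{example}

\subsection{Extraction of the variety}

Expand $\beta=\sum_lb_l(a)\beta_l$, where the $\beta_l$ do not contain $a$. The equations $\dot z_l=\beta_l$, $z_l(T_0)=0$, define an elementary filter of order $L-1$ that is independent of $\theta$. At each time, \eqref{eq:int} is a polynomial equation in $(a,c)$ whose coefficients are read from the record. By Hilbert's basis theorem, finitely many of these equations define the same algebraic variety as all of them.

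By Theorem \ref{thm:upper}, the projection of this variety to the $a$-space contains every parameter that reproduces the data on $[T_0,T_1]$. Among the parameters for which a certain non-zero polynomial $\Delta$ has no zero along the data, the projection consists exactly of those satisfying \eqref{eq:io}. This is the constraint from which \cite{KY} computes its variety.

\section{Application to mechanical and population models}\label{sec:app}

\subsection{Models}

Throughout this section, $N\ge2$ and $y=x_1$. The first lower bound applies to any model that has one of two small models as a special case.

\begin{definition}\label{def:chain}
A model \emph{contains a quadratic chain} if $y=x_1$, $f$ is polynomial in $(x,u,a)$, and some polynomial substitution $a=a(b,\eps)$ turns it into one of the following:
\begin{align}
\dot x_i&=x_{i+1}\ \ (i\le N-2),& \dot x_{N-1}&=\eps x_N,& \dot x_N&=x_N^2+bu;\label{eq:chain1}\\
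\dot x_i&=x_ix_{i+1}\ \ (i\le N-2),& \dot x_{N-1}&=\eps x_{N-1}x_N,& \dot x_N&=x_N^2+bu.\label{eq:chain2}
\end{align}
\end{definition}

\begin{example}\label{ex:models}
The following models contain a quadratic chain.
\begin{enumerate}
\item The model $\dot x_i=x_{i+1}$ $(i\le N-2)$, $\dot x_{N-1}=a_1x_N$, $\dot x_N=a_2x_N^2+a_3u$. For $N=2$ it is \eqref{eq:drag}.
\item The model in which $f$ is a general polynomial map of degree $d\ge2$ in $(x,u)$, all its coefficients being parameters.
\item The Lotka--Volterra model in which the last species is stocked,
\[
\dot x_i=x_i\Bigl(r_i+\sum_{j}A_{ij}x_j\Bigr)\ \ (i<N),\qquad
\dot x_N=x_N\Bigl(r_N+\sum_{j}A_{Nj}x_j\Bigr)+bu,
\]
with parameters $(r,A,b)$.
\end{enumerate}
\end{example}

The special values in Definition \ref{def:chain} need not be physically meaningful. The conclusion holds for almost all real parameters, and hence for almost all competitive ones ($r_i>0$, $A_{ij}<0$). For $N=2$, this covers the introductory competition model of \cite{KY} with a stocking term added to the hidden species.

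The second lower bound concerns the input-free model
\begin{equation}\label{eq:ray}
\dot x_i=x_{i+1}\ \ (i<N),\qquad \dot x_N=a_1x_N-a_2x_N^3-a_3x_{N-1},\qquad a_2a_3\ne0 .
\end{equation}
For $N=2$, this is the Rayleigh oscillator with its position observed.

\subsection{Analysis of the bounds}

For the models in Example \ref{ex:models}, fix any filter of order $N-2$. Theorem \ref{thm:filter} states that, for almost every $\theta$, all its relations are trivial. It also provides an open set of records, each of which is produced by \emph{every} parameter near $a$, under suitable inputs and initial states. Consequently, no function of the current record, continuous or not, returns a non-constant polynomial or rational function of the parameters exactly for all experiments. For \eqref{eq:drag}, neither $v_1$ nor $v_2$ can be recovered in this way without $\dot y$.

For \eqref{eq:ray}, Theorem \ref{thm:elem} states that even an identity like \eqref{eq:exp}, designed for one parameter and one trajectory, does not exist. In particular, no integral elimination procedure that uses nested integrals and elementary functions can remove all the derivatives from every polynomial model.

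\begin{remark}
Some restriction on the filter or the relation is unavoidable. If an arbitrary filter may depend on $\theta$, a copy of the model gives the relation $y=z_1$. If one analytic input is fixed and $H$ is arbitrary, then $y_0-y(t;\theta)$ vanishes along the record. The null set in Theorem \ref{thm:filter} is also necessary, because a fixed filter can compute the integrals in \eqref{eq:exp} for finitely many values of $v_1$. The theorems do not concern approximate methods, or methods that store the whole time series and simulate the model anew for each parameter.
\end{remark}

\section{Theoretical aspects}\label{sec:theory}

\subsection{Mathematical formulations}

For vector fields $X_1,\dots,X_l$, we write $\Lie(X_1,\dots,X_l)$ for the real Lie algebra that they generate, and $\Lie(X_1,\dots,X_l)(p)$ for its space of values at $p$. Three standard results are used.

\begin{prop}[Nagano \cite{Nagano}, Krener \cite{Krener}; see {\cite[Chapters 5 and 8]{AS}}]\label{prop:orbit}
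Let $\mathcal F$ be a finite family of analytic vector fields on an analytic manifold. Let $\cP$ be the orbit of a point $p$ under their local flows. Then $\cP$ is a connected immersed analytic submanifold, and its tangent space at each $p'\in\cP$ is $\Lie(\mathcal F)(p')$. If $d=\dim\cP$ and $\tau>0$, there are $X_1,\dots,X_d\in\mathcal F$ such that
\[
(s_1,\dots,s_d)\longmapsto e^{s_dX_d}\circ\dots\circ e^{s_1X_1}(p)
\]
has rank $d$ at some point of $(0,\tau)^d$.
\end{prop}

\begin{prop}[Krull; see {\cite[Section 8]{Matsumura}}]\label{prop:krull}
Let $S$ be a Noetherian commutative ring, and let $\eps\in S$ be such that $1+\eps S$ consists of units. Then $\bigcap_j\eps^jM=0$ for every finitely generated $S$-module $M$.
\end{prop}

\begin{prop}[Bertini; see {\cite[Chapter II, Section 6.3]{Shaf}}]\label{prop:bertini}
Let $\pi:\C^e\to\C^d$ be a dominant polynomial map. Suppose that the field $\C(\pi)$ generated by its components is algebraically closed in the function field of $\C^e$. Then the fibres over a non-empty Zariski open set are irreducible of dimension $e-d$.
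\end{prop}

\begin{lemma}\label{lem:section}
The hypotheses of Proposition \ref{prop:bertini} hold if there is a rational map $\sigma$ with $\pi\circ\sigma=\mathrm{id}$.
\end{lemma}

\begin{proof}
Dominance is clear. Localise the polynomial ring of $\C^e$ at the prime ideal $\{\varphi:\varphi\circ\sigma=0\}$. The resulting ring is integrally closed and contains $\C(\pi)$. Hence it contains every rational function $\varphi$ that is algebraic over $\C(\pi)$. The homomorphism $\varphi\mapsto\varphi\circ\sigma\circ\pi$ maps this ring to $\C(\pi)$ and fixes $\C(\pi)$. Thus the minimal polynomial of such a $\varphi$ has a root in $\C(\pi)$, and so $\varphi\in\C(\pi)$.
\end{proof}

To a filter of order $k$ we attach the following vector fields on $\Omega$:
\begin{equation}\label{eq:fields}
F=\partial_t+\sum_{j<m}u_{j+1}\partial_{u_j}+\sum_{i<k}y_{i+1}\partial_{y_i}+\sum_l\Phi_l\partial_{z_l},\qquad U=\partial_{u_m},\qquad W=\partial_{y_k}.
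\end{equation}
If there is no input, $U$ and the $u_j$ are omitted. Let $\cO$ be the orbit of $\omega^0$ under these fields. A record solves $\dot\omega=F+u^{(m+1)}U+y^{(k+1)}W$, and so it stays in $\cO$ whether or not $y$ comes from the model. Therefore, with $\Omega$ taken to be the domain of $H$, \emph{a relation $H$ that vanishes on $\cO$ is trivial}.

\subsection{Main theorems}

We begin with the upper bound.

\begin{theorem}\label{thm:upper}
For every model \eqref{eq:model} with $L\ge1$, all the steps of Algorithm \ref{alg} can be carried out. Its output has the following properties.
\begin{enumerate}
\item[(i)] For every $a$ at which the model is defined, every smooth input and every initial state, the output of the model satisfies \eqref{eq:int} for some real constant $c$.
\item[(ii)] There is a non-zero $\Delta\in\cA$ with the following property. Let $a$ be real, $u$ smooth and $y$ of class $C^L$, and suppose that $\Delta$ has no zero along them on $[T_0,T_1]$. Then \eqref{eq:io} holds on $[T_0,T_1]$ if and only if \eqref{eq:int} holds there for some real $c$.
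\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Feasibility.} Step 1 is an expansion in the basis $1,y_L,\dots,y_L^{\delta-1}$ of $E$ over $K$.

For Step 2, the operators of order at most $\rho$ form a right $K$-vector space of dimension $\binom{\rho+L+1}{L+1}$. On tuples of such operators, the map $(Q_i)_i\mapsto(\sum_iC_{ji}Q_i)_{1\le j<\delta}$ is right $K$-linear. Its source and target have dimensions
\[
\delta\binom{\rho+L+1}{L+1}\qquad\text{and}\qquad(\delta-1)\binom{\rho+L+2}{L+1}.
\]
The first is larger for large $\rho$, so the kernel is non-zero.

For Step 3, the operator $\sum_iy_L^iQ_i\in E[\partial]$ is non-zero, because the $y_L^i$ are linearly independent over $K$. Since $E[\partial]$ is a domain, the composite $\partial_{L-1}\circ(\sum_iy_L^iQ_i)\circ q^s$ is a non-zero operator $\sum_\gamma e_\gamma\partial^\gamma$. Take a multi-index $\gamma$ of least total degree with $e_\gamma\ne0$, and let $\mu$ be the monomial in $t,y_0,\dots,y_{L-1}$ with exponent $\gamma$. Then $\partial_{L-1}\alpha=\gamma!\,e_\gamma\neq0$. The choice of $s$ gives $Q_i(q^s\mu)\in\cA$ and $\beta\in\cA$, and Step 2 gives
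\begin{equation}\label{eq:Dalpha}
D\alpha=\beta .
\end{equation}

\emph{Proof of (i).} By the minimality of $L$ and the irreducibility of $h$, the substitution $y_i\mapsto g_i$ embeds $E$ in $\R(a,t,x,u_0,u_1,\dots)$. It carries $D$ to differentiation along the model. Indeed, this holds on the generators of $K$, and hence on the algebraic extension $E$. Thus \eqref{eq:Dalpha} and $G(\alpha)=0$ become polynomial identities in $t,x,u_j$, valid at every $a$ at which the model is defined. They give \eqref{eq:int}, with $c$ equal to the value of $\alpha$ at $T_0$.

\emph{Proof of (ii).} Let $\Delta$ be the product of the leading coefficients and discriminants of $h\in\cA[y_L]$ and $G\in\cA[Z]$, and of a numerator of the norm of $\partial_{L-1}\alpha$ from $E$ to $K$.

Near a point at which $\Delta\neq0$, the roots $Y_1,\dots,Y_\delta$ of $h$ are distinct holomorphic functions. Let $\alpha_\nu$ be $\alpha$ evaluated at $y_L=Y_\nu$. The product $\prod_\nu(Z-\alpha_\nu)$ is a power of the monic multiple of $G$. So the roots of $G$, which are simple, are the values of the $\alpha_\nu$. The product $\prod_\nu\partial_{L-1}\alpha_\nu$ is the norm, and so none of its factors vanishes. Identity \eqref{eq:Dalpha} holds on each branch. Hence, along any signals,
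\begin{equation}\label{eq:branch}
\frac{\dd\alpha_\nu}{\dd t}=\beta+\bigl(y^{(L)}-Y_\nu\bigr)\,\partial_{L-1}\alpha_\nu .
\end{equation}

Suppose that \eqref{eq:io} holds. By continuity, $y^{(L)}$ coincides with one $Y_\nu$ near each time. By \eqref{eq:branch}, the real function obtained by evaluating $\alpha$ along the signals has the derivative $\beta$, which gives \eqref{eq:int}.

Conversely, suppose that \eqref{eq:int} holds. Then $c+\int\beta\,\dd t$ is a continuous root of $G$, and so it coincides with one $\alpha_\nu$ near each time. By \eqref{eq:branch}, $y^{(L)}=Y_\nu$, which gives \eqref{eq:io}.
\end{proof}

The first lower bound rests on the next lemma. It shows that coupling a filter to a quadratic chain removes none of the directions in which the filter can move.

\begin{lemma}\label{lem:key}
Let $U=\partial_{u_m}$. Let $F,W$ be any analytic vector fields near $\omega^0\in\Omega$ such that $F(u_j)=u_{j+1}$ for $j<m$ and $F(u_m)=0$. With a scalar variable $x$ and constants $b,\eps$, put
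\[
X=F+\eps xW+(x^2+bu_0)\partial_x .
\]
There is a non-zero real polynomial $\Gamma(x,b,\eps)$ such that, whenever $\Gamma(x,b,\eps)\ne0$,
\[
\Lie(U,X)(\omega^0,x)\supseteq\Lie(U,F,W)(\omega^0)\oplus\R\,\partial_x .
\]
\end{lemma}

\begin{proof}
We treat $b$ and $\eps$ as indeterminates. Let $R$ be the Noetherian ring of real analytic germs at $\omega^0$. Let $\Lambda$ be the multiplicative set of those $\lambda\in R[x,b,\eps]$ for which $\lambda|_{\eps=0}$ lies in $R[b]$ and is monic in $b$. Put $S=\Lambda^{-1}R[x,b,\eps]$. Then $S$ is Noetherian and $1+\eps S$ consists of units. Moreover $S/\eps S=R_1[x]$, where $R_1$ is the localisation of $R[b]$ at the monic polynomials.

Let $\cT$ be the free $S$-module on $\partial_x$ and the coordinate fields of $\Omega$. It is a Lie algebra, whose bracket is linear over $\R[b,\eps]$. Put $\cL=\Lie(U,X)\subset\cT$ and
\[
\cN=\{\xi\in\cT:\ \eps^j\xi\in S\cL\text{ for some }j\ge0\}.
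\]
Then $\cN$ is an $S$-submodule that is closed under brackets, and $\eps\xi\in\cN$ implies $\xi\in\cN$. We show that $\partial_x\in\cN$.

\emph{Step 1: $\partial_x\in\cN+\eps\cT$.} Put $X_0=F+(x^2+bu_0)\partial_x$. Every element of $\Lie(U,X_0)$ has the form $\xi+\psi\partial_x$, with $\xi\in\Lie(U,F)$ and $\psi\in\R[u_0,\dots,u_m,x,b]$. On the space of $(u_0,\dots,u_m,x)$, the fields $U$ and $X_0$ project to $\partial_{u_m}$ and
\[
Y=\sum_{j<m}u_{j+1}\partial_{u_j}+(x^2+bu_0)\partial_x .
\]
We have $[\partial_{u_j},Y]=\partial_{u_{j-1}}$ for $1\le j\le m$, and
\[
[\partial_{u_0},Y]=b\partial_x,\qquad[b\partial_x,Y]=2bx\partial_x,\qquad[b^i\partial_x,bx\partial_x]=b^{i+1}\partial_x .
\]
Hence, for every $i\ge1$, there is $\xi_i\in\Lie(U,F)$ with $\xi_i+b^i\partial_x\in\cL+\eps\cT$.

The fields $\xi_i$ do not depend on $x$ or $b$. They lie in a free $R$-module of finite rank, because $\Omega$ has finite dimension. So $\xi_l=\sum_{i<l}c_i\xi_i$ for some $l\ge1$ and some $c_i\in R$. It follows that
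\[
\Bigl(b^l-\sum_{i<l}c_ib^i\Bigr)\partial_x\in\cN+\eps\cT .
\]
The coefficient is a unit of $S$, which proves the assertion.

\emph{Step 2: an equation for the first obstruction.} Suppose that $\partial_x\notin\cN$. By Proposition \ref{prop:krull} applied to $\cT/\cN$, there is a largest $j$ with $\partial_x\in\cN+\eps^j\cT$. By Step 1, $j\ge1$. Write
\[
\zeta=\partial_x-\eps^j\eta\in\cN,\qquad\eta\notin\cN+\eps\cT,
\]
and put $\kappa=2x\eta+[X,\eta]$. Since $[\partial_x,X]=\eps W+2x\partial_x$, we have
\[
[\zeta,X]-2x\zeta=\eps W+\eps^j\kappa .
\]
Therefore $W+\eps^{j-1}\kappa\in\cN$. Its bracket with $\zeta$ is
\[
[\zeta,W+\eps^{j-1}\kappa]=\eps^{j-1}\bigl([\partial_x,\kappa]-\eps[\eta,W]-\eps^j[\eta,\kappa]\bigr),
\]
and this also lies in $\cN$. We conclude that $[\partial_x,\kappa]\in\cN+\eps\cT$.

\emph{Step 3: comparison of degrees.} Denote reduction modulo $\eps$ by a bar. The image $\bar\cN$ of $\cN$ in $\cT/\eps\cT$ is an $R_1[x]$-module that is closed under brackets. It contains $\partial_x$, $X_0$ and $[\partial_x,\bar\kappa]$, but not $\bar\eta$. Thus we can write
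\[
\bar\eta\equiv\sum_{i=0}^ex^i\eta_i\pmod{\bar\cN},\qquad\eta_e\notin\bar\cN,
\]
where the $\eta_i$ have coefficients in $R_1$ and no $\partial_x$-component. Congruences modulo $\bar\cN$ are preserved by brackets with $X_0$ and with $\partial_x$. Since
\[
[X_0,x^i\eta_i]\equiv i(x^2+bu_0)x^{i-1}\eta_i+x^i[F,\eta_i],
\]
we obtain
\[
\bar\kappa\equiv(e+2)x^{e+1}\eta_e+(\text{terms of degree at most $e$ in $x$}).
\]
Take the bracket with $\partial_x$ a total of $e+1$ times. The left side lies in $\bar\cN$ after the first bracket, whereas the right side becomes $(e+2)!\,\eta_e\notin\bar\cN$. This contradiction proves $\partial_x\in\cN$.

\emph{Step 4: conclusion.} Now $\eps W=[\partial_x,X]-2x\partial_x\in\cN$. Hence $W\in\cN$, then $F\in\cN$, and finally $\Lie(U,F,W)\subset\cN$. Choose finitely many elements of $\Lie(U,F,W)$ whose values span $\Lie(U,F,W)(\omega^0)$. There are $l\ge0$ and $\lambda\in\Lambda$ such that $\eps^l\lambda$ multiplies each of them, and also $\partial_x$, into $R[x,b,\eps]\cL$. Put $\Gamma=\eps^l\lambda(\omega^0;x,b,\eps)$. This polynomial is non-zero, because $\lambda(\omega^0;x,b,0)$ is monic in $b$. Evaluation at $\omega^0$ and at real values of $x,b,\eps$ proves the lemma.
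\end{proof}

\begin{theorem}\label{thm:filter}
Let $N\ge2$, and consider a model that contains a quadratic chain. Fix a filter of order $N-2$, independent of $\theta$, and fix the initial values $u^0$ of the input. For Lebesgue-almost every $\theta=(a,x^0)$ whose initial record lies in $\Omega$, the following hold.
\begin{enumerate}
\item[(i)] Every relation for $\theta$ is trivial.
\item[(ii)] Let $\omega(T)$ be the record of $\theta$ at a time $T\ge T_0$ under an admissible input. In every neighbourhood of $\omega(T)$ in $\cO$ there is a non-empty open set $O$, and there is a neighbourhood $V$ of $a$, with the following property. For all $\tilde a\in V$ and all $\tilde\omega\in O$, some initial state and some admissible input make the model with parameter $\tilde a$ produce the record $\tilde\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $k=N-2$, and let $F,U,W$ be as in \eqref{eq:fields}. Define the polynomial map $\pi(\theta)=(g_0,\dots,g_k)(x^0,u^0;a)$, so that $\omega^0=(T_0,u^0,\pi(\theta),z^0)$. On $\Omega\times\R^N$, put
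\[
X_a=F+g_{k+1}W+\sum_{i=1}^Nf_i\,\partial_{x_i}.
\]
Under an admissible input, the pair formed by the record and the state starts at $(\omega^0,x^0)$ and follows $X_a+u^{(m+1)}U$. Both $X_a$ and $U$ are tangent to $\cO\times\R^N$. Call $\theta$ \emph{full} if $\Lie(U,X_a)(\omega^0,x^0)$ projects onto $T_{\omega^0}\cO=\Lie(U,F,W)(\omega^0)$.

\emph{Step 1: a general fibre of $\pi$ contains a full point.} Restrict the parameter to $a=a(b,\eps)$. For \eqref{eq:chain1}, we have $g_i=x_{i+1}$ for $i\le k$, and $g_{k+1}=\eps x_N$. For \eqref{eq:chain2}, induction gives
\begin{align*}
g_i&=x_1\cdots x_{i+1}+(\text{a polynomial in }x_1,\dots,x_i)\qquad(i\le k),\\
g_{k+1}&=\eps x_1\cdots x_N+(\text{a polynomial in }x_1,\dots,x_{N-1}),
\end{align*}
where the unspecified polynomials do not involve $b$ or $\eps$.

In both cases, $(x_1,\dots,x_{N-1})\mapsto(g_0,\dots,g_k)$ has a rational inverse. In particular, $\pi$ has a rational right inverse. Furthermore $g_{k+1}=\psi_0+\eps x_N\psi_1$, where $\psi_0$ and $\psi_1\ne0$ are rational functions of $g_0,\dots,g_k$.

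Let $y^0\in\R^{k+1}$ be a point at which the inverse is regular and $\psi_1\neq0$, and for which $\omega^0=(T_0,u^0,y^0,z^0)\in\Omega$. The submanifold $\{y_i=g_i,\ i\le k\}$ is invariant under $U$ and $X_a$. Over a neighbourhood of $\omega^0$ it has the coordinates $(\omega,x_N)$, in which
\[
X_a=(F+\psi_0W)+\eps x_N(\psi_1W)+(x_N^2+bu_0)\partial_{x_N}.
\]
The triples $(U,F+\psi_0W,\psi_1W)$ and $(U,F,W)$ generate the same module over the analytic germs at $\omega^0$. So their Lie algebras have the same values there. By Lemma \ref{lem:key}, suitable real values of $x_N,b,\eps$ give a full point of $\pi^{-1}(y^0)$.

\emph{Step 2: almost every $\theta$ is full.} On a fibre of $\pi$ the point $\omega^0$ is fixed, and the brackets of $U$ and $X_a$ at $(\omega^0,x^0)$ depend polynomially on $\theta$. By Step 1, for general $y^0$ some minor of their projections vanishes at all the non-full points of the fibre, but not on the whole fibre. By Lemma \ref{lem:section} and Proposition \ref{prop:bertini}, the complex fibre over a general $y^0$ is irreducible of dimension $n+N-k-1$. Hence its real non-full points lie in an algebraic set of smaller dimension.

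The set of non-full $\theta$ is a Borel set, because it is defined by comparing two lower semicontinuous ranks. Outside a proper algebraic subset, $\pi$ is a submersion and $\pi(\theta)$ is general in the above sense. Fubini's theorem, in local coordinates in which $\pi$ is a projection, shows that the non-full set is null.

The map $x^0\mapsto\pi(a,x^0)$ is a submersion at the points found in Step 1, and hence at all $\theta$ outside a proper algebraic subset. From now on, $\theta$ is full and has this property.

\emph{Step 3: proof of (ii).} Let $\cP\subset\cO\times\R^N$ be the orbit of $(\omega^0,x^0)$ under $X_a$ and $X_a+U$. The projection $\cP\to\cO$ is a submersion at this point, because $\theta$ is full. Since $\cP$ is connected and analytic, it is a submersion on a dense open subset.

Proposition \ref{prop:orbit} gives a concatenation of the two flows, with arbitrarily small positive durations $s=(s_1,\dots,s_d)$, that is a local diffeomorphism into $\cP$ at some $s$. Continue it for the time $T-T_0$, using the values of $u^{(m+1)}$ of the given input. This continuation is a local diffeomorphism of $\cP$, defined near $(\omega^0,x^0)$. After a small change of $s$, the map from $s$ to the final record is therefore a submersion into $\cO$. Its value is as close to $\omega(T)$ as we wish.

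For $\tilde a$ near $a$, choose an initial state $\tilde x^0$, analytic in $\tilde a$ and equal to $x^0$ at $a$, such that $\pi(\tilde a,\tilde x^0)=\pi(\theta)$. The same concatenation for $X_{\tilde a}$ corresponds to an admissible input. Its final record lies in $\cO$ and depends analytically on $(s,\tilde a)$. The implicit function theorem now gives $O$ and $V$.

\emph{Step 4: proof of (i).} Replace $\Omega$ by the domain of the relation $H$. This does not affect whether $\theta$ is full. By Step 3 with $T=T_0$ and $(\tilde a,\tilde x^0)=\theta$, the function $H$ vanishes on a non-empty open subset of $\cO$. Since $\cO$ is connected and analytic, $H$ vanishes on $\cO$, and so it is trivial.
\end{proof}

We turn to \eqref{eq:ray}. Fix a trajectory with $(x_{N-1}^0,x_N^0)\ne(0,0)$. Regard $w=x_{N-1}=y^{(N-2)}$ and $p=x_N$ as analytic germs at $T_0$. Then $w$ is not constant, and
\[
\dot w=p,\qquad\dot p=\varphi(p)-a_3w,\qquad\varphi(p)=a_1p-a_2p^3 .
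\]
We shall show that integration and elementary operations never recover $p$ from $w$.

\begin{definition}
A field $B\supseteq\C(w)$ of meromorphic germs at $T_0$ is \emph{good} if the following conditions hold.
\begin{enumerate}
\item[(G1)] The derivative of each element of $B$ lies in $B+Bp$.
\item[(G2)] The germ $p$ is transcendental over $B$.
\item[(G3)] Every non-zero $P\in B[p]$ that divides $\dot P$ in $B[p]$ belongs to $B$.
\end{enumerate}
\end{definition}

Under (G1) and (G2), $B[p]$ is a polynomial ring that is closed under differentiation. As $\varphi$ is cubic,
\begin{equation}\label{eq:deg}
\deg_p\dot P=\deg_pP+2\qquad\text{whenever }\deg_pP\ge1 .
\end{equation}
Multiplying $P$ by a non-zero element of $B$ does not affect whether $P$ divides $\dot P$.

\begin{lemma}\label{lem:tower}
The field $\C(w)$ is good. Let $B$ be good, and let $z$ be a meromorphic germ. If $z$ is algebraic over $B$, or if $\dot z=\lambda z+\mu$ with $\lambda,\mu\in B+Bp$, then $B(z)$ is good.
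\end{lemma}

\begin{proof}
In each case, (G1) follows from the chain rule, with implicit differentiation when $z$ is algebraic.

\emph{The field $\C(w)$.} The polynomial relations between $w$ and $p$ form a prime ideal, which is stable under the derivation of Lemma \ref{lem:odani}. It is not maximal, because $w$ is not constant. If it were non-zero, it would be principal, and its generator would contradict Lemma \ref{lem:odani}. This proves (G2).

For (G3), scale $P$ so that it is primitive in $\C[w][p]$. By Gauss's lemma, $P$ divides $\dot P$ in $\C[w,p]$. By Lemma \ref{lem:odani}, it is constant.

\emph{The case where $z$ is algebraic over $B$.} Condition (G2) is clear. Suppose that $\dot P=CP$ with $P,C\in B(z)[p]$ and $P\neq0$. Take the norm $P_1$ of $P$ and the trace $C_1$ of $C$, from $B(z,p)$ to $B(p)$. Both lie in $B[p]$, and $\dot P_1=C_1P_1$. Hence $0=\deg_pP_1=[B(z):B]\deg_pP$, which proves (G3).

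\emph{The case where $z$ is transcendental over $B$.} Extend the derivation to the polynomial ring $B[p,Z]$ by $\dot Z=\lambda Z+\mu$. We claim that every non-zero $P\in B[p,Z]$ that divides $\dot P$ lies in $B[Z]$.

Write $P=\sum_{i=0}^eP_iZ^i$ with $P_i\in B[p]$ and $P_e\ne0$, and let $\dot P=CP$. Since $\deg_Z\dot P\le e$, we have $C\in B[p]$. Comparing coefficients gives
\[
\dot P_i=(C-i\lambda)P_i-(i+1)\mu P_{i+1}\qquad(0\le i\le e,\ P_{e+1}=0).
\]
For $i=e$, condition (G3) gives $P_e\in B$, and then $C\in B+Bp$. Suppose that $P_{i+1}\in B$ and $\deg_pP_i\ge1$. The right side then has degree at most $\deg_pP_i+1$, contrary to \eqref{eq:deg}. The claim follows by descending induction.

The kernel of the substitution $Z\mapsto z$ is a prime ideal of $B[p,Z]$. It is stable under differentiation and meets $B[p]$ in zero, so it is zero or principal. By the claim, a non-zero generator would lie in $B[Z]$, which is impossible because $z$ is transcendental over $B$. This proves (G2) for $B(z)$.

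For (G3), scale $P\in B(z)[p]$ so that it is primitive in $B[z][p]$. By Gauss's lemma, it divides $\dot P$ in $B[z,p]$. By the claim, it lies in $B[z]$.
\end{proof}

\begin{theorem}\label{thm:elem}
Let $N\ge2$. Consider \eqref{eq:ray} with $y=x_1$, $a_2a_3\ne0$ and $(x^0_{N-1},x^0_N)\neq(0,0)$. For every elementary filter of order $N-2$, every elementary relation is trivial. The filter and the relation may both depend on $a$ and $x^0$.
\end{theorem}

\begin{proof}
Evaluate any finite set of elementary germs along the record of the trajectory. We claim that the resulting functions of $t$ lie in one good field.

Start from $\C(w)$, and adjoin $t,y^{(N-3)},\dots,y$, each of which is an integral of an element already present. Next adjoin, for $i=1,\dots,r$ in turn, the subexpressions of $\Phi_i$ and then $z_i$. Finally, adjoin the subexpressions of the given germs. For $v$ in the current field $B$, the germs $z=\int v\,\dd t$, $z=e^v$ and $z=\log v$ satisfy $\dot z=v$, $\dot z=\dot vz$ and $\dot z=\dot v/v$, respectively, and $\dot v\in B+Bp$. A simple root of a polynomial over $B$ is algebraic over $B$. So Lemma \ref{lem:tower} applies at every stage, and the claim follows.

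Let $J$ be the set of elementary germs that vanish along the record. Partial derivatives of elementary germs are elementary. Hence, for $H\in J$, the germs $FH$ and $WH$ are elementary, and
\[
0=\frac{\dd}{\dd t}H(\omega(t))=(FH)(\omega(t))+p\,(WH)(\omega(t)).
\]
By the claim and (G2), both coefficients vanish. Thus $J$ is stable under $F$ and $W$, and therefore under $\Lie(F,W)$.

All the elements of $J$ vanish at $\omega^0$, and $\Lie(F,W)$ contains a local frame of $\cO$ at this point. Consequently, for an elementary relation $H$, the Taylor series of $H|_\cO$ at $\omega^0$ is zero. With $\Omega$ taken to be its domain, $H$ vanishes on $\cO$, and so it is trivial.
\end{proof}

\section{Conclusion}

In this study, we determined how far integration and filtering can reduce the differentiation of the output that is needed in \cite{KY}. For every single-output polynomial model with $N$ states, the constraint given by the input-output equation can be expressed, outside a hypersurface, with at most $N-1$ output derivatives and finitely many parameter-free integrals. For every $N\ge2$, this order is optimal in the worst case in two senses. It is optimal among parameter-free analytic filters whose relations hold for all inputs, already for Lotka--Volterra models with stocking. It is also optimal among nested integrals of elementary functions, even parameter-dependent ones, already for an input-free cubic model.

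Particular models may need fewer derivatives. For instance, the viral model analysed in \cite{KY} is linear and needs none. Our construction also uses additional derivatives of the input, whose number we have not tried to minimise. It would be useful to compute the least order for a given model, and to extend the bounds to several outputs.

\appendix
\section{Absence of invariant algebraic curves for the Rayleigh oscillator}

The following is, after a change of variables, the van der Pol case of Odani's theorem \cite{Odani}. We include a short proof by Puiseux series, a technique applied to such equations in \cite{Demina}.

\begin{lemma}\label{lem:odani}
Let $w,p$ be indeterminates, let $\varphi=a_1p-a_2p^3$, and let $a_2a_3\ne0$. Put $D_0=p\,\partial_w+(\varphi-a_3w)\partial_p$. No non-constant $P\in\C[w,p]$ divides $D_0P$.
\end{lemma}

\begin{proof}
The irreducible factors of such a polynomial have the same property, so let $P$ be irreducible. Let $P_e(p)w^e$ be its leading term in $w$. Comparing the coefficients of $w^{e+1}$ shows that $P_e$ divides $\dd P_e/\dd p$. Hence we may assume that $P_e=1$, and then $e\ge1$.

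The roots $w(p)$ of $P$ are Puiseux series in $1/p$, and their sum is a polynomial in $p$. Each root is simple and satisfies
\[
(\varphi-a_3w)\frac{\dd w}{\dd p}=p .
\]
Let $\rho$ be the largest exponent of $p$ in a root.
\begin{itemize}
\item If $\rho>3$, the left side has degree $2\rho-1>1$, which is impossible.
\item If $\rho<3$, the leading term of $\dd w/\dd p$ is $-p^{-2}/a_2$. So the coefficient of $p^{-1}$ in $w$ is $1/a_2$.
\item If $\rho=3$, then $\varphi-a_3w$ has degree $-1$. The leading term of $\dd w/\dd p$ is then $-3a_2p^2/a_3$, and that of $\varphi-a_3w$ is $-a_3p^{-1}/(3a_2)$. So the coefficient of $p^{-1}$ in $w$ is $1/(3a_2)$.
\end{itemize}
The coefficient of $p^{-1}$ in the sum of the roots is therefore a positive multiple of $1/a_2$. This contradicts the fact that the sum is a polynomial.
\end{proof}

\end{document}
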